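# Sharp Error Asymptotics for Implicit Oscillatory Layers with Generated and Learned Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

An oscillatory state-space layer stores the past of a signal in $m$ harmonic modes, and the recent SpecOSS model generates their frequencies from classical orthogonal bases. Its convergence rates concern the continuous-time layer on a fixed horizon. We determine the accuracy of the discretised layer on long horizons, in mean square, for a single implicit layer with a scalar input and the standard position readout. Let the target be a fixed, exponentially decaying kernel with first moment $\mu\ne0$. With all frequencies, timesteps and weights free, the least squared error on any horizon of at least $m^8$ steps is asymptotic to $\frac23G^4\mu^2m^{-3}$, where $G$ is Gauss's constant. We also find the exact asymptotics for frozen spectra at a common fixed timestep. On the infinite horizon, the order is $m^{-3/2}$ for the Fourier, Chebyshev and Legendre Sturm–Liouville spectra, $m^{-1}$ for Hermite and Laguerre, and $(\ln m)^{-3}$ for all five under a fixed frequency floor. In the same setting without the floor, independent uniform squared frequencies have asymptotically at least $\pi^2/8$ times the expected squared error of the Hermite spectrum, although their limiting distribution is the same. Reading the velocities as well makes the error of these generated spectra exponentially small.

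## 1 Introduction

A linear sequence layer is described by its memory kernel, which records how much each past input contributes to the present output. Oscillatory state-space models (SSMs) build this kernel from $m$ forced oscillators, $x''=-Ax+Bu$, and read out their positions (Rusch & Rus, 2025). SpecOSS (Anonymous, 2026) takes the diagonal of $A$ from the eigenvalues of an orthogonal basis, rescales it and bounds it below by a floor. Its Theorem 1 controls the continuous-time kernel error by the largest gap between frequencies. Its Proposition 3 collects the effect of discretisation in a realisation term, for which no rate is given.

We ask how small the error of the discrete layer can be made, by any choice of spectrum, timesteps and weights. For the implicit scheme there is an obstruction that the continuous theory does not see. The scheme ties the damping of each mode to its frequency, in such a way that every realisable kernel has first moment zero. A delay or a moving average has a nonzero first moment, so it can only be approached by using ever slower modes.

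We compute the cost of this obstruction exactly. It depends on the spacing of the *periods* of the oscillators. A Laguerre transform turns the layer into a quadrature rule whose nodes are the periods. A stretch with $\rho$ nodes per unit length then leaves at least the fraction $1-\tanh\pi\rho$ of the corresponding target energy unexplained, with equality for equal spacing.

The contributions, all for one implicit layer and mean-square error, are as follows. (i) For exponentially decaying targets with nonzero first moment, we find the optimal error over all spectra and timesteps, with its constant, on horizons $T\ge m^8$. (ii) For the same targets and a common fixed timestep, we find the long-horizon error of the five Sturm–Liouville spectra of SpecOSS, with and without the floor. (iii) At such a timestep, on the infinite horizon and without a floor, we prove that the Hermite spectrum beats the uniform random one by a constant factor. (iv) For the band-limited kernels studied in SpecOSS, sampled at a step of order $1/m$, we find the exact infinite-horizon trade-off between state size and error.

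## 2 Related work

**Oscillatory recurrences.** Lanthaler et al. (2023) proved that neural oscillators are universal on a fixed horizon. Huang et al. (2025) gave upper bounds on the rate, which SpecOSS carries over to frozen harmonic spectra. The work closest to our question is Boyer et al. (2025). They show that the eigenvalues available to LinOSS fill only a curve in the unit disc, and they find experimentally that it learns a single exponential decay poorly. Theorem 1 turns this observation into a sharp lower bound for one implicit layer.

**Lower bounds for linear recurrences.** Li et al. (2022), Cao (2026) and Song (2026) study the cost of long memory in first-order recurrences. Bloch et al. (2026) bound the number of real modes needed to imitate a damped oscillation. Our bounds go in the opposite direction, and apply to targets that one real mode represents exactly.

**Quadrature and weighted approximation.** Testing a quadrature rule on a strip against a squared Blaschke product is a device of Sugihara (1997), developed by Tanaka & Sugihara (2018) and Goda et al. (2024). We use it for the random spectrum. Our sharp constants come from a different test function, the real part of a periodic Blaschke product. Laguerre expansions of filters go back to Lee (1932). Logarithmic rates for polynomial approximation with the weight $e^{-|x|}$ appear in Freud et al. (1978) and Bizeul & Klartag (2025), and our result for floored spectra has the same origin. The latter paper also notes that approximation on a half-line is much faster, which parallels the velocity readout below.

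## 3 Background

**The implicit layer.** For a scalar input $u$, mode $k$ of the implicit (IM) scheme evolves from rest by
$$z_n=z_{n-1}+\Delta t_k(-A_kx_n+u_n),\qquad x_n=x_{n-1}+\Delta t_kz_n,$$
with $A_k=\omega_k^2>0$. We call $p_k=1/(\Delta t_k\omega_k)$ its *period*, omitting the factor $2\pi$. Eliminating $z$ shows that the impulse response of the position is a multiple of $g_{p_k}$, where
$$\sum_{n\ge0}g_p(n)\zeta^n=\frac1{1+p^2(1-\zeta)^2},\qquad g_p(n)=\operatorname{Re}\frac{(ip)^n}{(1+ip)^{n+1}}.\tag{1}$$
The direct term from input to output is $g_0$. Since $g_p$ is real, complex input and output weights followed by a real part give the same kernels as real weights.

**The error.** For a real target kernel $K$, a finite set of periods $P\subset(0,\infty)$ and a horizon $T\le\infty$, put
$$E_T(K,P)^2=\min_{c_p\in\mathbb R}\ \sum_{0\le n<T}\Big(K_n-\sum_{p\in P\cup\{0\}}c_p\,g_p(n)\Big)^2,\qquad E=E_\infty .\tag{2}$$
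The weights are not bounded. For independent standard Gaussian inputs, conditional expectations are linear. Hence $E_T^2$ is also the least mean-square error at step $T$ of *any* measurable readout of the current positions and input. Our lower bounds therefore cover gated and nonlinear readouts of one layer.

## 4 The error of an implicit oscillatory layer

### 4.1 From frequencies to periods

The generating function in (1) has derivative zero at $\zeta=1$, so $\sum_nng_p(n)=0$. A target with first moment $\mu$ behaves like a mixture of the $g_p$ with the heavy tail $2\mu/(\pi p^2)$, and the layer must cover this tail with periods. Write
$$\varepsilon(\rho)=1-\tanh\pi\rho=\frac2{e^{2\pi\rho}+1}.$$
As a guide to the results, locally equally spaced periods with density $\rho(p)$ give
$$E^2\approx\frac{2\mu^2}{\pi}\int\varepsilon(\rho(p))\,\frac{dp}{p^4},$$
and no other arrangement of the same density does better. Propositions 2 and 3 in Appendix C make both statements precise. The error is thus of order $R^{-3}$, where $R$ is the scale up to which the periods are dense (Table 1).

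**Table 1:** Asymptotic squared error. The last four rows use $\Delta t=1$, and only the last has a floor.

| spectrum | order of $R$ | $E^2/\mu^2$ |
|---|---|---|
| best possible | $m$ | $0.3235\,m^{-3}$ |
| Fourier, Chebyshev, Legendre | $m^{1/2}$ | $0.0274\,m^{-3/2}$ |
| Hermite, Laguerre | $m^{1/3}$ | $0.0234\,m^{-1}$ |
| uniform random (expectation) | $m^{1/3}$ | at least $0.0288\,m^{-1}$ |
| any of the five bases, floored | $\ln m$ | $6.58\,(\ln m)^{-3}$ |

### 4.2 Theory

**Assumptions.** **(A1)** (decaying target) The real kernel $K$ is fixed, $|K_n|\le C\vartheta^n$ for some $\vartheta\in(0,1)$, and $\mu=\sum_nnK_n\ne0$. **(A2)** (generated spectrum) $A_k=\lambda_k/\lambda_{m-1}$ for $0\le k<m$, where $0\le\lambda_0<\lambda_1<\cdots$ and $\lambda_{k+1}-\lambda_k\sim ck^{d-1}$ with $c>0$ and $d\in\{1,2\}$. A zero mode is discarded unless a floor is applied. **(A3)** (common step) All modes use one fixed $\Delta t\in(0,1]$.

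The Hermite spectrum $2k+1$ and the Laguerre spectrum $k$ have $d=1$. The Fourier and Chebyshev spectrum $k^2$ and the Legendre spectra $k(k+1)$ and $(k+1)^2$ have $d=2$. All limits are taken as $m\to\infty$, and $T=\infty$ is always allowed.

**Theorem 1** (Best possible spectrum; proof in Appendices D.1 and D.5). *Under (A1), for any horizons $T\ge m^8$,*
$$\inf_{|P|\le m}E_T(K,P)^2\sim\frac23\,G^4\,\frac{\mu^2}{m^3},\qquad G=\frac2\pi\int_0^1\frac{ds}{\sqrt{1-s^4}}=0.8346\ldots$$
*The same holds if all periods must exceed a given constant.*

**Interpretation.** No basis, union of bases or training procedure can bring the root-mean-square error of the layer below order $m^{-3/2}$ on these horizons. This applies already to the one-step delay and to $K_n=\vartheta^n$. A frozen spectrum with a fixed floor can reach the optimum through its timesteps, since $\Delta t_k\in(0,1)$ realises every period above $1/\omega_k$. Some condition on the horizon is necessary, because $E_T=0$ for $T\le|P|+1$ by Lemma 1. We have not optimised the exponent 8.

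**Theorem 2** (Frozen generated spectra; proof in Appendices D.2 and D.5). *Assume (A1)–(A3).*

***(a)*** *If $d=1$, there is no floor, and $T/(m\ln m)\to\infty$, then*
$$E_T^2\sim\frac{\ln2}{3\pi^2}\,\frac{\mu^2\Delta t^2}{m}.$$

***(b)*** *If $d=2$, there is no floor, and $T/m^2\to\infty$, then*
$$E_T^2\sim\frac{(\sqrt2-1)\,\zeta(3/2)}{4\pi^2}\,\mu^2\Big(\frac{\Delta t}m\Big)^{3/2},$$
*where $\zeta(3/2)$ is the value of Riemann's zeta function.*

***(c)*** *If $A_k$ is replaced by $\max(A_k,a_{\min})$ for a fixed $a_{\min}\in(0,1)$, and $T/m\to\infty$, then*
$$E_T^2\sim\frac{2\pi^2}3\,\frac{\mu^2}{(\ln m)^3}.$$

**Interpretation.** The floor keeps the forced response bounded, but it also caps the periods. At a fixed timestep, reaching the error $E=\eta$ then takes $\exp(\Theta(\eta^{-2/3}))$ modes, whatever the basis. The leading term in (c) describes the regime where $\ln m$ is much larger than the longest period, so it is not a numerical prediction for small layers.

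**Theorem 3** (Generated against random frequencies; proof in Appendix D.3). *Assume (A1) and (A3). Let $P_{\rm rand}$ come from $m$ independent $A_k\sim\mathcal U[0,1]$ and $P_{\rm Herm}$ from the Hermite spectrum, both without a floor. Then*
$$\liminf_{m\to\infty}\frac{\mathbb E\,E(K,P_{\rm rand})^2}{E(K,P_{\rm Herm})^2}\ge\frac{\pi^2}8 .$$

**Interpretation.** The random spectrum is the LinOSS initialisation of $A$. The Hermite entries $(2k+1)/(2m-1)$ have the same limiting distribution, so their advantage comes from regular spacing alone. It persists after the readout has been optimised.

We next consider the targets of Theorems 1 and 2 of SpecOSS. For $0<\omega_{\min}<1$ and a continuous real $\nu\not\equiv0$ on $[\omega_{\min},1]$, let
$$\mathcal K_\nu(t)=\int_{\omega_{\min}}^1\nu(\omega)\frac{\sin\omega t}\omega\,d\omega,\qquad K^\Delta_n=\mathcal K_\nu(n\Delta),$$
$$\mathcal D(\rho)=\frac\pi2\int_{\omega_{\min}}^1\nu(\omega)^2\,\varepsilon(\rho(\omega))\,\frac{d\omega}{\omega^2}.$$

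**Theorem 4** (Band-limited kernels; proof in Appendix D.4). *Let $m\Delta\to r\in(0,\infty)$.*

***(a)*** *Under (A2), with the common step $\Delta$ and with or without the floor $\omega_{\min}^2$,*
$$\Delta\,E(K^\Delta,P)^2\to\mathcal D(\rho),\qquad \rho(\omega)=\alpha r\omega^{\alpha+1},\quad\alpha=2/d.$$

***(b)*** *With free periods,*
$$\Delta\inf_{|P|\le m}E(K^\Delta,P)^2\to\mathcal D(\rho_\theta),\qquad \rho_\theta=\tfrac1\pi\operatorname{arcosh}\max\{1,|\nu|/\theta\},$$
*where $\theta>0$ is determined by $\int_{\omega_{\min}}^1\rho_\theta\,\omega^{-2}d\omega=r$.*

**Interpretation.** Both limits are positive for every finite $r$. On the infinite horizon, a vanishing realisation error therefore requires the number of modes to grow faster than the sampling rate. Part (b) resembles reverse water-filling in rate–distortion theory: frequencies with $|\nu|\le\theta$ receive no modes.

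**Proposition 1** (Velocity readout; proof in Appendix D.6). *Under (A1), if the readout may also use the velocities, the error is at most $C\exp\big(-c\sum_{p\in P}(1+p^2)^{-1}\big)$, with $C,c>0$ depending only on $K$. For every spectrum of Theorem 2 this is $e^{-\Omega(m)}$.*

This last estimate is classical rational approximation (Walsh, 1935), and it too allows large weights. We include it because it locates the obstruction: the state holds the missing information, and the position readout discards it.

## 5 Conclusion

The long-horizon accuracy of an implicit oscillatory layer is governed by the density of its periods, through the function $1-\tanh\pi\rho$. This gives a sharp limit on what any spectrum can achieve, the exact error of the Sturm–Liouville spectra, and a provable advantage of the Hermite spectrum over a uniform random one. The results are asymptotic and are consistent with the fixed-horizon bounds of SpecOSS. They do not cover nonlinear stacks of layers or the implicit–explicit scheme.

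# Technical appendices

## A Notation summary

| Symbol | Meaning |
|---|---|
| $P$, $Z$ | the periods; $Z=P\cup(-P)\cup\{0\}$ |
| $S$ | the strip $\lvert\operatorname{Im}y\rvert<1/2$ |
| $R$, $s=p/R$ | a scale tending to infinity; the rescaled period |
| $\gamma(s)$, $\rho(s)$ | profile of the target; density of periods |
| $\mathcal C(p)$ | the Cauchy kernel $1/(\pi(1+p^2))$ |
| $N_P(p)$ | the local count $\sum_{q\in P}e^{-\pi\lvert p-q\rvert}$ |

Implied constants may depend on the target, the sequence $\lambda_k$ and other fixed parameters, but never on $m$ or $R$.

## B From kernels to quadrature

### B.1 The space of responses

Write $\hat h(x)=\int h(p)e^{-ipx}dp$. Let $\|h\|^2$, $\|h\|_+^2$ and $\|h\|_-^2$ denote $\frac1{2\pi}\int|\hat h|^2w\,dx$ with $w=e^{|x|}$, $2\cosh x$ and $e^{-|x|}$, respectively. By the Paley–Wiener theorem, $\mathcal H=\{h:\|h\|<\infty\}$ is the Hardy space $H^2(S)$. Plancherel's theorem gives
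$$\begin{gathered}\|h\|^2=\|h\|_+^2-\|h\|_-^2,\qquad\|h\|_+^2=\sum_\pm\int|h(p\pm\tfrac i2)|^2dp,\\ \|h\|_-^2=\iint h(p)\overline{h(q)}\,\mathcal C(p-q)\,dp\,dq,\end{gathered}\tag{3}$$
and $\|h\|_{L^2(\mathbb R)}\le\|h\|\le\|h\|_+\le\sqrt2\|h\|$. The last formula in (3) also defines $\|\tau\|_-$ for a finite real measure $\tau$. Cauchy–Schwarz gives $|\int h\,d\tau|\le\|h\|\|\tau\|_-$, and $|h(y)|\le C_\sigma\|h\|$ for $|\operatorname{Im}y|\le\sigma<\frac12$.

For real $q$ let $b_q(y)=\tanh\frac\pi2(y-q)$. Its only zero in $S$ is $q$, and its modulus is at most 1 in $S$ and exactly 1 on $\partial S$. Multiplying by $b_q$, or dividing by it at a zero, therefore preserves $\|\cdot\|_+$. For $y\in\overline S$ and $0\le\sigma<\frac12$,
$$|b_q(y)-\operatorname{sgn}(\operatorname{Re}y-q)|\le2e^{-\pi|\operatorname{Re}y-q|},\tag{4}$$
$$|b_q(p-i\sigma)|^2=1-\frac{2\cos\pi\sigma}{\cosh\pi(p-q)+\cos\pi\sigma}\le\exp\big(-\cos(\pi\sigma)\,e^{-\pi|p-q|}\big).\tag{5}$$
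For (4), use $1-\tanh v=2e^{-2v}/(1+e^{-2v})$ and $\operatorname{Re}e^{-2v}\ge0$. We put $\mathcal B=\prod_{q\in Z}b_q$.

For a real input history $a\in\ell^2$, let $h_a(p)=\langle a,g_p\rangle$. This is the position that an oscillator of period $p$ would have.

**Lemma 1** (Laguerre isometry). *The map $a\mapsto h_a$ is a bijection from real $\ell^2$ onto the even functions of $\mathcal H$ that are real on $\mathbb R$, and $\|h_a\|^2=\pi\|a\|_{\ell^2}^2$. Histories supported on $n<T<\infty$ correspond exactly to polynomials in $t=1/(1+y^2)$ of degree at most $T$ with no constant term.*

*Proof.* The Laguerre polynomials $L_n$ are an orthonormal basis of $L^2((0,\infty),e^{-x}dx)$, and
$$\int_0^\infty e^{-vx}L_n(x)\,dx=\frac{(v-1)^n}{v^{n+1}}\qquad(\operatorname{Re}v>0).\tag{6}$$
Taking $v=1+ip$ gives $g_p(n)=\int_0^\infty L_n(x)e^{-x}\cos(px)\,dx$. With $\varphi=\sum a_nL_n$ we obtain $\hat h_a(x)=\pi\varphi(|x|)e^{-|x|}$, which proves the first claim.

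By (1), $g_y(n)$ is an even polynomial of degree at most $2n$ divided by $(1+y^2)^{n+1}$. It is thus a polynomial in $t$ of degree at most $n+1$ with no constant term. Counting dimensions proves the second claim. □

Write $K[h_a]=\langle K,a\rangle$, and call $h_a$ *admissible* if it vanishes on $Z$. Duality in (2) gives
$$E(K,P)=\sup_{h\text{ admissible}}\frac{\sqrt\pi\,K[h]}{\|h\|},\qquad E(K,P)^2=\sup_{h\text{ admissible}}\Big(2K[h]-\frac{\|h\|^2}\pi\Big).\tag{7}$$
The same holds for $E_T$ with histories supported on $n<T$.

### B.2 Two families of targets

We treat two families $K_R$, each with a profile $\gamma$.

- **(F1)** $K_R=R^2K$ with $K$ as in (A1), and $\gamma(s)=2\mu/(\pi s^2)$.
- **(F2)** $K_R=\int\gamma(p/R)\,g_p\,dp$, where $\gamma(s)=\nu(1/s)$ on $[1,1/\omega_{\min}]$ and $\gamma=0$ elsewhere.

For admissible $h$ and fixed $\delta\in(0,1]$, define a remainder by
$$K_R[h]=\int_{\delta R}^\infty\gamma(p/R)\,h(p)\,dp+\operatorname{Rem}_\delta[h].\tag{8}$$
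It is zero for (F2).

**Lemma 2** (Decaying targets). *Under (A1) there are $\sigma\in(0,\frac12)$ and a function $\Gamma$ with $|\Gamma(p-i\sigma)|\le C(1+|p|)^{-2}$ such that, whenever $h=h_a$ and $h(0)=0$,*
$$K[h]=\int_{\operatorname{Im}y=-\sigma}h(y)\Gamma(y)\,dy.\tag{9}$$
*For (F1) and large $R$, with $C$ independent of $\delta$,*
$$|\operatorname{Rem}_\delta[h]|\le CR^2\int_0^{\delta R}\frac{|h(p-i\sigma)|}{(1+p)^2}\,dp+C_\delta\|h\|.\tag{10}$$

*Proof.* Choose $\sigma<\frac12$ with $(1-\sigma)/\sigma<1/\vartheta$. We have $a_n=\frac1\pi\int_0^\infty\hat h\,L_n\,dx$, and $\hat h(x)e^{\sigma x}$ is the transform of $h(\cdot-i\sigma)$. Parseval's formula and (6) give
$$a_n=\frac1\pi\int_{\operatorname{Im}y=-\sigma}h(y)\Big(1-\frac1{iy}\Big)^n\frac{dy}{iy}.$$
On this line $|1-1/(iy)|\le(1-\sigma)/\sigma$, so we may sum against $K_n$. Since $a_0=h(0)=0$, we obtain (9) with
$$\Gamma(y)=\frac{F(1-1/(iy))-F(1)}{\pi iy},\qquad F(\zeta)=\sum_nK_n\zeta^n .$$
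The function $\Gamma$ is analytic for large $|y|$, where it equals $\mu/(\pi y^2)+O(|y|^{-3})$.

Move the two parts $|\operatorname{Re}y|>\delta R$ of the contour to the real axis and multiply by $R^2$. As $h$ is even, the leading term of $\Gamma$ gives the integral in (8). The $O(|y|^{-3})$ term and the two vertical segments contribute at most $C_\delta\|h\|$. The middle part gives the first term of (10), because $|h(-p-i\sigma)|=|h(p-i\sigma)|$. □

**Lemma 3** (Band-limited targets). *For (F2) with $R=1/\Delta$, $\|K^\Delta-K_R\|_{\ell^2}^2=o(R)$.*

*Proof.* Let $M=\|\mathcal K_\nu\|^2_{L^2(0,\infty)}=\frac\pi2\int\nu^2\omega^{-2}d\omega=\frac\pi2\int\gamma^2ds$. Parseval's formula for sine series gives $\|K^\Delta\|_{\ell^2}^2=RM$ when $\Delta<\pi$. Since $\int_0^\infty h_a^2\le\frac\pi2\|a\|_{\ell^2}^2$, (8) gives $\|K_R\|_{\ell^2}^2\le RM$. By (1),
$$K_R(n)=\int\frac{\nu(\omega)}\omega\operatorname{Im}(1-i\omega\Delta)^{-n-1}d\omega .$$
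Thus both sequences, evaluated at $n=\lfloor t/\Delta\rfloor$, give step functions that tend pointwise to $\mathcal K_\nu$ and have squared $L^2$ norm at most $M$. Both therefore converge to $\mathcal K_\nu$ in $L^2$. □

## C Bounds at a given density

Throughout this appendix $R\to\infty$ along a sequence, $P$ depends on $R$, and $K_R$ belongs to (F1) or (F2).

### C.1 The lower bound

Fix a real even Schwartz function $\psi$ with integral 1 and $\operatorname{supp}\hat\psi\subset[-1,1]$. For a bounded real $f$ with compact support in $\mathbb R\setminus\{0\}$, define its *smoothing*
$$\chi=f(\cdot/R)*R^{-1/2}\psi(\cdot/\sqrt R).$$
It has three properties.

- **(S1)** $\hat\chi$ is supported in $[-R^{-1/2},R^{-1/2}]$.
- **(S2)** $\chi(Rs+iv)\to f(s)$ in $L^2(ds)$, uniformly for $|v|\le\frac12$. This follows from Plancherel's theorem.
- **(S3)** For small fixed $\delta$, the maximum of $|\chi|$ on $\overline S\cap\{|\operatorname{Re}y|\le\delta R\}$ decays faster than any power of $R$. This follows from the rapid decay of $\psi$ on horizontal strips.

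By (10), any admissible $h$ with $|h|\le C\sum_j|\chi_j|$ on $\overline S$, for finitely many smoothings $\chi_j$, satisfies $\operatorname{Rem}_\delta[h]=O(\sqrt R)$ for small $\delta$.

Let $I=[s_1,s_2)$ with $0<s_1<s_2<\infty$. We say that $P$ has *mean density $\rho<\infty$ on $I$* if $|P\cap RI|/(R|I|)\to\rho$ and
$$\sum_{q\in Z\setminus RI}e^{-\pi|Rs-q|}\to0\qquad\text{for all }s\in(s_1,s_2).\tag{11}$$
Condition (11) is automatic when $|P|$ grows polynomially in $R$.

**Lemma 4** (An invisible response on one block). *Let $P$ have mean density $\rho$ on $I$, let $L=R|I|$, and let $\chi$ be the smoothing of $1_I$. There is $h\in\mathcal H$, real on $\mathbb R$ and zero on $Z$, with $|h|\le|\chi|$ on $\overline S$ and*
$$\int_{RI}h\,dp=\varepsilon(\rho)L+o(R),\qquad\|h\|^2\le\varepsilon(\rho)L+o(R).$$

*Proof.* The $L$-periodic map $z(y)=\exp(2\pi i(y+\frac i2)/L)$ sends the half-plane $\operatorname{Im}y\ge-\frac12$ into the closed unit disc, and sends $\mathbb R$ to the circle of radius $e^{-\pi/L}$. Take the Blaschke product of the disc with zeros $z(q)$, $q\in P\cap RI$, normalised to be positive at the origin. Its value there is
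$$\beta_0=e^{-\pi|P\cap RI|/L}\to e^{-\pi\rho},$$
*whatever the positions of the periods in the block*. Let $\beta(y)$ be its composition with $z(y)$, and let $\beta^*(y)=\overline{\beta(\bar y)}$. Both are bounded by 1 on $\overline S$ and vanish on $P\cap RI$. By the mean value property, $\beta$ and $\beta^2$ have means $\beta_0$ and $\beta_0^2$ on $RI$.

The Fourier series of $\beta$ has only nonnegative frequencies. By (S1), the transform of $\chi\beta$ is supported in $[-R^{-1/2},\infty)$, where $e^{|x|}\le(1+o(1))e^x$. Hence
$$\|\chi\beta^*\|^2=\|\chi\beta\|^2\le(1+o(1))\int|(\chi\beta)(p-\tfrac i2)|^2dp=L+o(R).$$
The transforms of $\chi\beta$ and $\chi\beta^*$ overlap only where $e^{|x|}=1+o(1)$. Their inner product in $\mathcal H$ is therefore
$$\int\chi^2\beta^2dp+o(R)=\beta_0^2L+o(R).$$
Put $h_0=\frac{\beta_0}{1+\beta_0^2}\,\chi\,(\beta+\beta^*)$. Then $|h_0|\le|\chi|$, and
$$\int_{RI}h_0\,dp=\frac{2\beta_0^2}{1+\beta_0^2}L+o(R),\qquad\|h_0\|^2\le\frac{2\beta_0^2}{1+\beta_0^2}L+o(R).$$
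The common factor tends to $\varepsilon(\rho)$.

It remains to add the other zeros. Let $h=\pm h_0\prod_{q\in Z\setminus RI}b_q$, with the sign that makes the multiplier positive inside $RI$. The multiplier is bounded by 1. By (4) and (11), it tends to 1 at $Rs+iv$ for $s\in(s_1,s_2)$ and $|v|\le\frac12$. Property (S2) and dominated convergence give $\|h-h_0\|_+^2=o(R)$. □

**Proposition 2** (Lower bound). *Let $P$ have mean densities $\rho_j$ on finitely many disjoint intervals $I_j$. Let $\gamma_j$ be a value of $\gamma$ on $I_j$, and $o_j$ the oscillation of $\gamma$ on $I_j$. Then*
$$\liminf\frac{E(K_R,P)^2}R\ge\frac\pi2\sum_j|I_j|\big(\gamma_j^2\,\varepsilon(\rho_j)-2|\gamma_j|o_j\big).$$

*Proof.* Take $h_j$ from Lemma 4. The function $h(y)=\frac\pi2\sum_j\gamma_j\big(h_j(y)+h_j(-y)\big)$ is admissible. Its summands are dominated by smoothings of disjoint intervals. By (3) and (S2), their mutual inner products are $o(R)$. With $Q=\sum_j|I_j|\gamma_j^2\varepsilon(\rho_j)$, this gives
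$$\|h\|^2\le\frac{\pi^2}2QR+o(R).$$
In (8), the remainder and the contribution of each summand outside its own block are $o(R)$. Hence
$$K_R[h]\ge\frac\pi2R\Big(Q-\sum_j|I_j||\gamma_j|o_j\Big)+o(R).$$
Substitute both estimates in the second formula of (7). □

### C.2 The upper bound

Let $J\subset[\delta,\infty)$ be a finite, possibly empty, union of disjoint compact intervals on which $\gamma$ is continuous. Let $\rho>0$ be continuous on $J$. We call $P$ *regular with density $\rho$ on $J$* if two conditions hold. Every point of $RJ$ is within $O(1)$ of $P\cap RJ$, and consecutive periods $q<q'$ in a component of $RJ$ satisfy $q'-q=1/\rho(q/R)+o(1)$ uniformly.

Placing points at successive increments $1/R$ of $\int\rho\,ds$, and scaling by $R$, gives such a set with at most $R\int_J\rho+O(1)$ elements.

For (F1), define
$$\eta(\delta)=\limsup R^3\int_0^{\delta R}e^{-\cos(\pi\sigma)N_P(p)}\frac{dp}{(1+p)^4}.$$
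For (F2), put $\eta=0$.

**Proposition 3** (Upper bound). *If $P$ is regular with density $\rho$ on $J$, then, with $C$ independent of $\delta$,*
$$\limsup\frac{E(K_R,P)}{\sqrt R}\le\Big(\frac\pi2\int_\delta^\infty\gamma^2ds-\frac\pi2\int_J\gamma^2\tanh(\pi\rho)\,ds\Big)^{1/2}+C\eta(\delta)^{1/2}.$$

*Proof.* Put $w=\gamma\tanh(\pi\rho)/\rho$ on $J$, and let $\tau=\tau_1-\tau_2$, where
$$\tau_1=\gamma(p/R)1_{p>\delta R}\,dp,\qquad\tau_2=\sum_{q\in P\cap RJ}w(q/R)\,\delta_q,$$
and $\delta_q$ is the unit mass at $q$. For admissible $h$, the integral in (8) equals $\int h\,d\tau$.

We have $\int\mathcal C=1$ and $\sum_{j\in\mathbb Z}\mathcal C(j/\rho)=\rho\coth\pi\rho$. The gaps in $P\cap RJ$ are bounded below, so Riemann sums and dominated convergence give
$$\frac{\|\tau_1\|_-^2}R\to\int_\delta^\infty\gamma^2,\qquad\frac{\langle\tau_1,\tau_2\rangle_-}R\to\int_J\gamma w\rho,\qquad\frac{\|\tau_2\|_-^2}R\to\int_Jw^2\rho^2\coth\pi\rho .$$
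The last two limits both equal $\int_J\gamma^2\tanh\pi\rho$.

Let $\check\tau$ be the reflection of $\tau$. The two measures have total variation $O(R)$ and supports at least $2\delta R$ apart, so $\langle\tau,\check\tau\rangle_-=O_\delta(1)$. As $h$ is even,
$$\Big|\int h\,d\tau\Big|\le\tfrac12\|h\|\,\|\tau+\check\tau\|_-=\|h\|\big(\tfrac12\|\tau\|_-^2+O_\delta(1)\big)^{1/2}.$$

For the remainder, write $h=\mathcal Bh_1$. Then $\|h_1(\cdot-i\sigma)\|_{L^2}\le\|h_1\|_+\le\sqrt2\|h\|$. By (5), (10) and Cauchy–Schwarz,
$$|\operatorname{Rem}_\delta[h]|\le\big(C\eta(\delta)^{1/2}+o(1)\big)\sqrt R\,\|h\|.$$
Now apply the first formula of (7). □

We will use one sufficient condition for the last term to be small. Suppose that for some $c,b>0$, all small $\delta$ and all large $R$,
$$N_P(p)\ge c\big(R/(1+p)\big)^{b}\qquad(0\le p\le\delta R).\tag{12}$$
Then $\eta(\delta)\le\int_0^\delta\exp(-c's^{-b})s^{-4}ds$ with $c'=c\cos\pi\sigma$, and this tends to zero with $\delta$.

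### C.3 The optimal density

For $\theta>0$ let $\rho_\theta(s)=\frac1\pi\operatorname{arcosh}\max\{1,|\gamma(s)|/\theta\}$.

**Corollary 1** (Lower bound at a given budget). *If $\limsup|P|/R\le r=\int_0^\infty\rho_\theta\,ds$, then*
$$\liminf\frac{E(K_R,P)^2}R\ge\frac\pi2\int_0^\infty\gamma^2\varepsilon(\rho_\theta)\,ds .$$

*Proof.* Let $\Psi(x)=\min_{\rho\ge0}\{x^2\varepsilon(\rho)+\pi\theta^2\rho\}$. The function $\varepsilon$ is convex on $[0,\infty)$, so the minimum is attained where $\cosh\pi\rho=\max\{1,|x|/\theta\}$. In particular $\Psi$ is continuous and nonnegative.

Partition a compact subinterval of $(0,\infty)$ on which $\gamma$ is continuous into intervals $I_j$. Pass to a subsequence that realises the lower limit and along which mean densities $\rho_j$ exist. Then $\sum_j|I_j|\rho_j\le r$, and
$$\sum_j|I_j|\gamma_j^2\varepsilon(\rho_j)\ge\sum_j|I_j|\Psi(\gamma_j)-\pi\theta^2r .$$
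Apply Proposition 2, refine the partition, and let the interval exhaust the support of $\gamma$. The right side tends to $\int\Psi(\gamma)-\pi\theta^2r=\int\gamma^2\varepsilon(\rho_\theta)$. □

## D Theory and proofs

Appendices D.1–D.4 treat $T=\infty$, and Appendix D.5 passes to finite horizons. For (F1), note that $E(K_R,P)^2/R=R^3E(K,P)^2$ and $\frac\pi2\gamma^2=\frac{2\mu^2}\pi s^{-4}$.

### D.1 Proof of Theorem 1

Write $|\gamma(s)|/\theta=(Y/s)^2$. Then $\rho_\theta=\frac1\pi\operatorname{arcosh}(Y^2/s^2)$ on $(0,Y)$, and $\rho_\theta=0$ beyond $Y$. Integration by parts gives
$$\int_0^\infty\rho_\theta\,ds=\frac{2Y}\pi\int_0^1\frac{ds}{\sqrt{1-s^4}}=GY,$$
$$\int_0^\infty\frac{\varepsilon(\rho_\theta)}{s^4}ds=\frac1{Y^3}\Big(\frac13+\int_0^1\frac{1-\sqrt{1-s^4}}{s^4}ds\Big)=\frac{\pi G}{3Y^3}.$$
Take $Y=1/G$. Corollary 1 with $R=m$ and $r=1$ shows that every sequence of sets with $|P|\le m$ satisfies
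$$\liminf m^3E^2\ge\frac{2\mu^2}\pi\cdot\frac{\pi G^4}3=\frac23G^4\mu^2 .$$

For the upper bound, fix a small $\delta$ and a constant $p_*$ that the periods must exceed. Take a regular set of density $\rho_\theta$ on $J=[\delta,Y-\delta]$, and add the points $j^2/(4R)$, $j\in\mathbb N$, that lie in $(p_*,\delta R)$. There are at most $(1+2\sqrt\delta)R+1$ points in all, so we choose $R=(m-1)/(1+2\sqrt\delta)$.

Near $p$, the added points have gaps $O(\sqrt{(1+p)/R})$. Hence (12) holds with $b=\frac12$. Apply Proposition 3 and let $\delta\to0$. □

### D.2 Proof of Theorem 2

**(a), (b).** Let $\alpha=2/d$. By (A2), $\lambda_k\sim(c/d)k^d$. As $k\to\infty$ with $k<m-1$, the periods $p_k=\Delta t^{-1}(\lambda_{m-1}/\lambda_k)^{1/2}$ therefore satisfy
$$p_k\sim\frac1{\Delta t}\Big(\frac mk\Big)^{1/\alpha},\qquad p_k-p_{k+1}\sim\frac{p_k}{\alpha k}\sim\frac{\Delta t^\alpha p_k^{\alpha+1}}{\alpha m}.\tag{13}$$
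Define $R$ by $R^{\alpha+1}=\alpha m\Delta t^{-\alpha}$. Periods of size $O(R)$ have $k\to\infty$, so (13) applies to them uniformly.

Thus $P$ is regular with density $\rho(s)=s^{-\alpha-1}$ on every compact subinterval of $(0,\infty)$. Counting the periods in $[p+1/\Delta t,\,p+1/\Delta t+1]$ gives (12) with $b=\alpha+1$. Proposition 2 with fine partitions and Proposition 3 with $J=[\delta,1/\delta]$ yield
$$R^3E^2\to\frac{2\mu^2}\pi\int_0^\infty\varepsilon(s^{-\alpha-1})\frac{ds}{s^4}.$$
For $\alpha=2$ we have $R^3=2m/\Delta t^2$, and the integral is $\frac13\int_0^\infty\varepsilon(\rho)\,d\rho=\frac{\ln2}{3\pi}$. For $\alpha=1$ we have $R^2=m/\Delta t$, and the integral is
$$\int_0^\infty\frac{\rho^{1/2}\,d\rho}{e^{2\pi\rho}+1}=(2\pi)^{-3/2}\,\frac{\sqrt\pi}2\,(1-2^{-1/2})\,\zeta(3/2).$$
These give the stated constants.

**(c).** Now $P$ has between $cm$ and $m$ distinct elements, all in a fixed bounded interval. Take $R=(\ln m)/\pi$.

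For $s>1$ the sum in (11) is $O(m^{1-s})$. So $P$ has mean density zero on every bounded interval in $(1,\infty)$, and Proposition 2 applies. For $\delta<1$ we have $N_P\ge c'm^{1-\delta}$ on $[0,\delta R]$. So $\eta(\delta)=0$, and Proposition 3 applies with $J=\emptyset$. Letting $\delta\to1$,
$$R^3E^2\to\frac{2\mu^2}\pi\int_1^\infty\frac{ds}{s^4}=\frac{2\mu^2}{3\pi}.\qquad\square$$

### D.3 Proof of Theorem 3

Let $R^3=2m/\Delta t^2$. The periods are independent, with density $R^3/(mq^3)$ on $q\ge1/\Delta t$. For $p=Rs$ with $s>0$,
$$m\,\mathbb E\big[1-b_q(p)^2b_{-q}(p)^2\big]=\int_{1/\Delta t}^\infty\frac{(R/q)^3\,dq}{\cosh^2\frac\pi2(p-q)}+O(me^{-\pi p})\to\frac4{\pi s^3}.$$
By independence and symmetry, $\mathbb E\,\mathcal B(Rs)^2\to b(s):=\exp(-4/(\pi|s|^3))$ for $s\ne0$.

Let $f$ be real, even and continuous, with compact support in $\mathbb R\setminus\{0\}$, and let $\chi$ be its smoothing. Then $h=\mathcal B^2\chi$ is admissible and $\|h\|_+=\|\chi\|_+$. By (3), Jensen's inequality and (S2),
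$$\mathbb E\|h\|^2\le\|\chi\|_+^2-\|\chi\,\mathbb E\mathcal B^2\|_-^2=2R\int_0^\infty f^2(2-b^2)\,ds+o(R).$$
By (8), $\mathbb E\,K_R[h]=R\int_0^\infty\gamma fb\,ds+o(R)$. Take expectations in the second formula of (7), and let $f$ approach $\frac\pi2\gamma b/(2-b^2)$ in $L^2(0,\infty)$. This gives
$$\liminf R^3\,\mathbb E\,E^2\ge\frac{2\mu^2}\pi\int_0^\infty\frac{b^2}{2-b^2}\frac{ds}{s^4}=\frac{2\mu^2}{3\pi}\cdot\frac\pi8\int_0^1\frac{dv}{2-v}=\frac{2\mu^2}{3\pi}\cdot\frac{\pi\ln2}8,$$
where $v=b^2$. By Appendix D.2, the Hermite limit at the same $R$ is $\frac{2\mu^2}{3\pi}\cdot\frac{\ln2}\pi$. □

### D.4 Proof of Theorem 4

Put $R=1/\Delta$. By Lemma 3 we may replace $K^\Delta$ by the kernel $K_R$ of (F2). The substitution $s=1/\omega$ turns $\frac\pi2\int\gamma^2\varepsilon(\rho)\,ds$ into $\mathcal D$.

**(a)** By (13) with $\Delta t=\Delta$, the set $P$ is regular with density $\alpha rs^{-\alpha-1}$ on compact subintervals of $(1,1/\omega_{\min})$. The floor does not affect these periods. Apply Proposition 2, and Proposition 3 with $\delta=1$.

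**(b)** The integral $\int\rho_\theta$ decreases continuously from $\infty$ to 0 as $\theta$ runs over $(0,\max|\nu|]$, so $\theta$ is well defined. Corollary 1 gives the lower bound.

For the upper bound, let $J$ be a finite union of compact intervals in the open set $\{s\in(1,1/\omega_{\min}):\rho_\theta(s)>0\}$. Since $\int_J\rho_\theta<r$, the regular set of Appendix C.2 has at most $m$ elements for large $m$. Apply Proposition 3 with $\delta=1$, and let $J$ exhaust the open set. □

### D.5 Finite horizons

Since $E_T\le E$, only the lower bounds need proof. The first step is a version of the classical Bernstein inequality for rational functions with prescribed poles.

**Lemma 5** (Truncation). *Assume (A1), and put $n_0=\lceil(\ln m)^2\rceil$ and $\Sigma=n_0+8\sum_{p\in P}(1+p^2)$. For $T>\Sigma$,*
$$E_T(K,P)\ge\sqrt{1-\Sigma/T}\;E(K,P)-O(m^{-2}).$$

*Proof.* Cutting $K$ off at $n_0$ changes it by $O(m^{-2})$ in $\ell^2$. Let $f$ be the truncated target minus any kernel of the layer. By (1), its generating function is a combination of $1,\dots,\zeta^{n_0-1}$ and the functions $1/(1-\xi\zeta)$, where $\xi$ runs over the points $\xi_p=ip/(1+ip)$ and their conjugates. Put
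$$\Theta(\zeta)=\zeta^{n_0}\prod_\xi\frac{\zeta-\xi}{1-\bar\xi\zeta}.$$
Then $f/\Theta$ is analytic outside the open unit disc and vanishes at infinity. On the circle $\zeta=e^{i\phi}$ it thus has only negative frequencies, and
$$0\ge\big\langle-i\partial_\phi(f/\Theta),\,f/\Theta\big\rangle=\sum_nnf_n^2-\frac1{2\pi}\int|\Theta'||f|^2d\phi .$$
Moreover $|\Theta'|\le n_0+\sum_\xi4/(1-|\xi|^2)=\Sigma$. Hence $\sum_{n\ge T}f_n^2\le(\Sigma/T)\|f\|_{\ell^2}^2$. □

**Completion of Theorem 2.** In cases (a), (b) and (c), $\Sigma$ is $O(m\ln m)$, $O(m^2)$ and $O(m)$, respectively. Apply Lemma 5. □

**Completion of Theorem 1.** Here the periods may be arbitrarily long, so we treat the longest ones separately. Let $|P|\le m$, $P'=P\cap(0,m^3]$ and $T_1=\lfloor m^8/2\rfloor$. For $P'$ we have $\Sigma=O(m^7)$. By Lemma 5, Appendix D.1 and (7), there is a polynomial $h$ in $t=1/(1+y^2)$ of degree at most $T_1$, admissible for $P'$, with
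$$\|h\|^2=\pi,\qquad K[h]\ge(1-o(1))\sqrt{2/3}\,G^2|\mu|\,m^{-3/2}.$$

Put $\ell=\ln m$. For an integer $N\in[m^{5/2},m^3]$, divide $\overline S$ into an *inner* zone $|\operatorname{Re}y|\le\sqrt N/\ell$, an *outer* zone $|\operatorname{Re}y|\ge\sqrt N\ell$, and the *middle* zone between them. The number of disjoint middle zones available tends to infinity. We may therefore choose $N$ so that the integral of $|h|^2$ over the middle zone is $o(1)$ on each of the lines $\operatorname{Im}y\in\{0,\pm\frac12\}$. Define
$$W=(1-t)^N,\qquad\Phi=(1-W)\prod_{q\in P\setminus P'}\big[(1-y^2/q^2)(1-W)\big].$$
Since $y^2=1/t-1$ and $t$ divides $1-W$, the function $\Phi$ is a polynomial in $t$ of degree at most $(m+1)N$. By Lemma 1, $h\Phi$ is admissible for $P$ and comes from a history supported on $n<m^8$, for large $m$.

*Size of $\Phi$.* Let $y\in\overline S$ and $p=\operatorname{Re}y$. We have $|1+y^2|^2\ge|y|^4+2|y|^2$, so
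$$|W|\le e^{-N/(|y|^2+2)},\qquad|1-W|\le N|t|\le N/p^2 .$$
In the inner zone, $|W|\le e^{-\ell^2/2}$ and $|y/q|^2\le m^{-3}$. Hence $\Phi=1+O(m^{-2})$ there.

Outside the inner zone, $W=(1+y^{-2})^{-N}$ has argument $O(N|p|^{-3})=o(1)$, and so $|1-W|\le1$. If $|p|\le q$, then $|1-y^2/q^2|\le1+2/q$. If $|p|>q$, then
$$|(1-y^2/q^2)(1-W)|\le\frac{2p^2}{q^2}\cdot\frac N{p^2}\le1.$$
Since $q>m^3$, it follows that $|\Phi|\le2\min\{1,N/p^2\}$ outside the inner zone.

*The norm.* On each of the three lines, $h\Phi$ is within $o(1)$ in $L^2$ of the restriction of $h$ to the inner zone. Likewise $h(1-\Phi)$ is within $o(1)$ of its restriction to the outer zone. The distance between these zones tends to infinity, so by (3) the inner product of the two functions in $\mathcal H$ is $o(1)$. Their sum is $h$, and therefore $\|h\Phi\|^2\le\pi+o(1)$.

*The pairing.* By (9) and Cauchy–Schwarz,
$$|K[h\Phi]-K[h]|=O\big(m^{-2}+(\sqrt N/\ell)^{-3/2}\big)=o(m^{-3/2}).$$
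All estimates are uniform in $P$. Using $h\Phi$ in (7) proves the lower bound for every $T\ge m^8$. □

### D.6 Proof of Proposition 1

The velocity is $(x_n-x_{n-1})/\Delta t_k$. By (1), the position and velocity kernels of period $p$ together span the real and imaginary parts of $(\xi_p^n)_{n\ge0}$. If a unit vector $a$ is orthogonal to all of them, then $a(\zeta)=\sum a_n\zeta^n$ vanishes at every $\xi_p$.

Fix $r_0\in(\vartheta,1)$. On $|\zeta|=r_0$,
$$\Big|\frac{\zeta-\xi_p}{1-\bar\xi_p\zeta}\Big|^2=1-\frac{(1-|\xi_p|^2)(1-r_0^2)}{|1-\bar\xi_p\zeta|^2}\le\exp\Big(-\frac{1-r_0^2}{4(1+p^2)}\Big).$$
Dividing $a(\zeta)$ by these factors preserves its $H^2$ norm. Cauchy's estimate therefore gives
$$|a_n|\le\frac{r_0^{-n}}{\sqrt{1-r_0^2}}\exp\Big(-\frac{1-r_0^2}8\sum_{p\in P}\frac1{1+p^2}\Big).$$
Summing against $|K_n|\le C\vartheta^n$ bounds $\langle K,a\rangle$, and hence the error. Each spectrum of Theorem 2 has at least $cm$ distinct periods in a bounded interval, which gives the last claim. □
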